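# Counting the activity levels and stable states of an implicit bias layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Since the 1980s, the stable states of energy-minimizing networks have served as a model of memory. The recently proposed implicit bias neuron also comes with an energy, but it was analyzed in a regime where each input has only one state. Here we ask what a wide layer of these neurons does at high gain $L$ when they all receive the same input. We prove that the activities settle on a number of levels that is quadratic in $L$, however wide the layer is. Up to an error $O(L)$, every stable state has between $2L^2/\pi^2$ and $6L^2/\pi^2$ levels, every intermediate constant occurs, and the states of least energy have $\frac4{\pi^2}(L^2-L\log L)$ levels. We deduce that the layer stores $\log_2\frac{12L^2}{\pi^2e}+o(1)$ bits per neuron. We also show that lateral interaction cancels the leak of most neurons to exponential precision, without any tuning.

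## Introduction

A network that descends an energy can remember which local minimum it has reached [1,2]. Remembering a graded quantity is harder. The classical designs either tune feedback so that it cancels the leak of the neurons [3], or combine many bistable units [4].

Mohedano et al. [5] recently introduced implicit bias neural networks (IBNNs), whose neurons interact through a sigmoid of the differences between their activities. They show that a layer minimizes an energy and has a unique state below a coupling threshold, and they suggest that stronger coupling could model path-dependent processes. This prompts a simple question. *When identical neurons with identical inputs stop agreeing, how many different values do they take?* At gain $L$, the activities spread over about $2L$ times the width of the sigmoid, so one might expect of order $L$ values.

Earlier work explains why the number should be finite. Fellner and Raoul [6] gave stability conditions for sums of Dirac masses under smooth interactions, and showed that such states approach a bounded density as the repulsion sharpens. For another class of potentials, Carrillo, Figalli and Patacchini [7] proved discreteness and bounded the number of atoms of global minimizers. The closest sharp count concerns the optimal input of the Gaussian channel with amplitude $A$. Abbott and Machta [8] predicted that it has of order $A^{4/3}$ atoms, and Fan et al. [9] and Li [10] recently proved this with the exact constant. Those results describe a single global optimizer.

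Here we obtain a sharp counting law for all stable states of a wide IBNN layer at rest. The exponent is $2$, and the possible leading constants fill an interval. We also find the second term for the global minimizer, and the number of stable states. As in [8,9], the main step is to determine the slope of the density of atoms. In our case, this slope satisfies an exact equation.

## Results

### The layer at rest

We use the uniform lateral weights and the nonlinearity chosen for the experiments in [5]. Given feedforward inputs $y_1,\dots,y_D$, the activities before the output nonlinearity satisfy

$$z_i=y_i-\frac{\lambda}{D}\sum_{k=1}^D\tanh\big(p(z_k-z_i)\big),\qquad \lambda,p>0. \tag{1}$$

These are the critical points of

$$E(\mathbf z)=\frac12\|\mathbf z-\mathbf y\|^2-\frac{\lambda}{2pD}\sum_{i,k}\log\cosh\big(p(z_k-z_i)\big). \tag{2}$$

We call $L=\lambda p$ the *gain*. A *stable state* is a local minimizer of $E$, and its *levels* are the distinct values among the $z_i$. The layer is *at rest* when all $y_i$ equal a common value $y$. We then write $u_i=p(z_i-y)$, so that $|u_i|<L$ at every solution.

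For $L<1$ the solution is unique, while for $L>1$ and $D\ge2$ the uniform resting state is unstable (see Methods). From now on $L\ge2$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. **All results in this section hold for every width $D\ge D_0(L)$**, for a suitable $D_0(L)$.

### Properties of the stable resting states

#### Quadratically many levels

The number $\ell$ of levels of every stable resting state satisfies

$$\frac{2}{\pi^2}L^2-CL\;\le\;\ell\;\le\;\frac{6}{\pi^2}L^2+CL. \tag{3}$$

Both constants are sharp. For every $\gamma\in[2,6]$, some stable resting state has

$$\ell=\frac{\gamma}{\pi^2}L^2+O(L). \tag{4}$$

Every resting state of least energy has

$$\ell=\frac{4}{\pi^2}\big(L^2-L\log L\big)+O(L). \tag{5}$$

The values $u_i$ are distributed almost uniformly on $[-L,L]$, but the levels are not. Their density is of the order of one plus the distance to the edge,

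$$d(t)=L-|t|.$$

Near the center, about $L$ distinct levels fit within one width of the sigmoid, up to a constant factor.

#### Memory capacity

The number $M$ of stable resting states is finite, and

$$\frac1D\log M=\log\frac{12L^2}{\pi^2e}+O\!\left(\frac{\log L}{L}\right). \tag{6}$$

This is about $2\log_2L-1.16$ bits per neuron, asymptotically twice what the width of the sigmoid suggests. The lower bound comes from a family of disjoint activity intervals, in which every assignment of neurons with prescribed occupation numbers is stored. These assignments survive all sufficiently small input perturbations, with a tolerance per neuron that is independent of $D$.

#### Exponentially slow drift

At rest, gradient descent on $E$ is $\dot u_i=-G(u_i)$, where $G(t)=t-\frac LD\sum_k\tanh(t-u_k)$. The first term of $G$ is the leak and the second is the lateral feedback. In every stable resting state,

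$$|G(t)|+|G'(t)|\le Ce^{-d(t)},\qquad |t|\le L. \tag{7}$$

Moreover, for every $s\ge0$, all but a fraction $(s+C)/L$ of the eigenvalues of the Hessian of $E$ are at most $e^{-s}$.

The same effect makes the layer sensitive. Whenever the Hessian is invertible, its inverse is $\partial\mathbf z/\partial\mathbf y$, and this has norm at least $ce^L$. For $\lambda\le0$ the corresponding norm is at most one [5].

## Discussion

Each individual neuron of Eq. (1) has no built-in set of activity levels. The levels are created by the population, and stability alone determines their number to within a factor of three. Stability also produces the cancellation of the leak that is imposed by design in [3]. The cost is that most of the resulting wells are exponentially shallow, so Eq. (6) is a noiseless capacity.

Our analysis has three limitations. First, $D_0(L)$ comes from a compactness argument, and we have no explicit bound on it. The inequalities (3) do hold at every width for stable states in which no neuron is alone at its level. Second, apart from small perturbations in the lower bound on capacity, we treat equal inputs. Third, the exact equation uses the periodicity of $\tanh$ in the complex plane, and other sigmoids may behave differently.

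It would be interesting to know which constant in Eq. (4) is selected by gradient descent from a random initial state.

## Methods

### Energy and profiles

For a probability measure $\mu$ on $[-L,L]$, define

$$\mathcal E(\mu)=\frac12\int t^2\,d\mu-\frac L2\iint\log\cosh(t-s)\,d\mu(s)\,d\mu(t),$$

$$V_\mu(t)=\frac{t^2}2-L\int\log\cosh(t-s)\,d\mu(s),\qquad G_\mu(t)=V_\mu'(t)=t-L\int\tanh(t-s)\,d\mu(s).$$

We omit the subscript when possible. If $\mu$ is the empirical measure of the $u_i$, then $p^2E=D\mathcal E(\mu)$ at rest. Its gradient in $\mathbf u$ has entries $G(u_i)$, and its Hessian is

$$\mathsf H_{ij}=G'(u_i)\delta_{ij}+\frac LD\operatorname{sech}^2(u_i-u_j). \tag{8}$$

This is also the Hessian of $E$ in $\mathbf z$. We have

$$\eta^T\mathsf H\eta=\|\eta\|^2-\frac L{2D}\sum_{i,j}\operatorname{sech}^2(u_i-u_j)(\eta_i-\eta_j)^2\ge(1-L)\|\eta\|^2,$$

with equality at the uniform state when $\sum_i\eta_i=0$. This gives the threshold $L=1$.

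The identity $\log\cosh t=\int_0^\infty\frac{1-\cos\xi t}{\xi\sinh(\pi\xi/2)}\,d\xi$ gives

$$\mathcal E(\nu)-\mathcal E(\mu)=\int V_\mu\,d(\nu-\mu)+\frac L2\int_0^\infty\frac{|\hat\nu(\xi)-\hat\mu(\xi)|^2}{\xi\sinh(\pi\xi/2)}\,d\xi, \tag{9}$$

where $\hat\mu(\xi)=\int e^{-i\xi t}d\mu(t)$. Thus $\mathcal E$ is strictly convex in the measure.

By Eq. (8), a level $t$ shared by $D'$ neurons contributes $D'-1$ eigenvalues equal to $G'(t)$. Accordingly, we call $\mu$ a *profile* if

$$G=0\quad\text{and}\quad G'\ge0\quad\text{on the support of }\mu.$$

The function $G$ is analytic, positive on $[L,\infty)$ and negative on $(-\infty,-L]$. A profile therefore consists of finitely many atoms $-L<t_1<\dots<t_n<L$, with masses $m_k>0$.

**Proposition 1.** *For every profile:*

1. *$m_k\le1/L$, and every point of $[-L,L]$ is within distance $1$ of an atom.*
2. *$|G|\le1$ on $[-L,L]$, and $|G'(w)|\le5$ for $|\operatorname{Im}w|\le\pi/4$.*
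3. *The distribution function of $\mu$ is within $3/(2L)$ of that of the uniform measure on $[-L,L]$.*

*Proof.* Let $q=1-G'=L\sum_km_k\operatorname{sech}^2(\cdot-t_k)$. Then $q(t_k)\le1$, so $Lm_k\le1$. Since $\cosh(x+x')\ge\cosh x\cosh x'$ for $x,x'\ge0$,

$$q(t)\le\operatorname{sech}^2(t-t_k)+\operatorname{sech}^2(t_{k+1}-t)\qquad\text{on }[t_k,t_{k+1}].$$

Outside $[t_1,t_n]$, the term of the nearest atom suffices. Hence $|G'|\le1$ on $\mathbb R$. Also $t_{k+1}-t_k=\int_{t_k}^{t_{k+1}}q<2$ and $t_1+L=\int_{-\infty}^{t_1}q\le1$, and likewise $L-t_n\le1$. This proves item 1 and the bound on $G$. The complex bound follows from $|\cosh w|^2\ge\frac12\cosh^2(\operatorname{Re}w)$ in the stated strip.

Finally, $|\tanh x-\operatorname{sgn}x|\le\operatorname{sech}^2x$ gives $\big|L\int\operatorname{sgn}(t-s)\,d\mu(s)-t\big|\le|G(t)|+q(t)\le3$ on $[-L,L]$. ∎

### An exact equation for the density of levels

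Fix a profile. Let $\Omega=\{|\operatorname{Im}w|<\pi/2\}$, and let $\Sigma$ be its open upper half. On the upper edge,

$$G(t+i\pi/2)=i\pi/2+F(t),\qquad F(t)=t-L\sum_km_k\coth(t-t_k).$$

The function $F$ increases from $-\infty$ to $+\infty$ on each of the $n+1$ intervals cut out by the atoms. It therefore determines an increasing analytic bijection $\kappa:\mathbb R\to(0,n+1)$ through

$$F=-\frac\pi2\cot(\pi\kappa).$$

This is a phase function of the kind used by de Branges [11].

Let $A(t)$ count the atoms in $(-\infty,t]$, and let $Z(t)$ count the real zeros of $G$ there, with multiplicity. Comparing poles and residues gives

$$A=\lfloor\kappa\rfloor,\qquad \kappa'(t_k)=\frac1{2Lm_k}\ge\frac12. \tag{10}$$

We write $\{\kappa\}=\kappa-A$. Let $N(t)$ be the number of zeros of $G$ in $\Omega$ with real part at most $t$, minus $2A(t)$. Call a real zero *rising* if $G'\ge0$ there.

**Proposition 2.** *The function $G$ has exactly $2n+1$ zeros in $\Omega$. There is $a\in\mathbb R$ such that, outside a finite set,*

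$$N(t)=\tfrac12-\operatorname{sgn}(a-t)-\tfrac12\operatorname{sgn}G(t). \tag{11}$$

*The nonreal zeros, if any, form one simple pair $a\pm i\beta$. Every rising zero other than $a$ is an atom and has multiplicity at most $3$. A zero at $a$ has multiplicity at most $5$.*

*Proof.* Put $\Theta=G/(G-i\pi)$. Since $\operatorname{Im}\tanh\ge0$ in $\Sigma$, we have $\operatorname{Im}G\le\pi/2$ there. Thus $\Theta$ is analytic on $\overline\Sigma$, and it tends to $1$ at both ends.

On the upper edge, $\Theta=e^{-2\pi i\kappa}$. On the real axis, $\Theta=iG/(\pi+iG)$. Continuing the argument from $-\infty$ and passing just above the real zeros gives

$$-\frac{\arg\Theta(t)}{2\pi}=\frac{Z(t)}2+\frac14+\frac1{2\pi}\arctan\frac{G(t)}\pi. \tag{12}$$

By the argument principle, $G$ has $n+1-(Z(\infty)+1)/2$ zeros in $\Sigma$. Conjugation then gives $2n+1$ zeros in $\Omega$.

Consequently $N$ runs from $0$ to $1$. Away from the zeros, it is even exactly where $G<0$. It can decrease only at an atom that is a simple zero, and there it drops by one from an even value. Hence $\lceil N/2\rceil$ is nondecreasing and has a single unit jump. Calling its position $a$ gives Eq. (11).

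Each of the following raises $\lceil N/2\rceil$: a conjugate pair, a rising zero that is not an atom, and an atom of multiplicity at least $4$. A zero of multiplicity at least $6$ would raise it by two or more. The remaining assertions follow. ∎

We next remove the possible nonreal zero $\zeta=a+i\beta\in\Sigma$. Let $b(w)$ be the unimodular multiple of $\sinh(w-\zeta)/\sinh(w-\bar\zeta)$ that tends to $1$ at $-\infty$. It has modulus one on both edges of $\Sigma$, and $\tanh|\operatorname{Re}w-a|\le|b(w)|\le1$ inside. Its argument is $-2\pi\chi_+$ on the upper edge and $2\pi\chi_-$ on the lower edge, where

$$\chi_\pm'(t)=\frac1\pi\,\frac{\sin2\beta}{\cosh2(t-a)\pm\cos2\beta},\qquad\chi_\pm(-\infty)=0. \tag{13}$$

The sum $\chi_++\chi_-$ increases from $0$ to $1$. By the exponential tails in Eq. (13), the function $\omega=\mathbf 1_{[a,\infty)}-\chi_+-\chi_-$ satisfies $|\omega|\le1$ and $\|\omega\|_1\le C$, uniformly in $\beta$. If there is no nonreal zero, set $b=1$ and $\chi_\pm=\omega=0$.

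The function $\Theta_0=\Theta/b$ has no zeros in $\Sigma$ and has modulus one on the upper edge. By reflection across that edge,

$$\Theta_0(w)=\exp\big(-2\pi i\,\kappa_0(w-i\pi/2)\big),$$

where $\kappa_0$ is analytic in $\Omega$ and equals $\kappa-\chi_+$ on $\mathbb R$. We call $\rho=\kappa_0'$ the *density of levels*. Indeed $|A-\kappa_0|\le1$, so for every $\psi$ of bounded variation,

$$\sum_k\psi(t_k)=\int\psi\rho\,dt+O\big(\|\psi\|_\infty+\operatorname{Var}\psi\big). \tag{14}$$

**Proposition 3.** *Let $Q$ be the Schwartz function with $\hat Q(\xi)=\xi^2/(\cosh(\pi\xi/2)-1)$, and let*

$$f(t)=\frac12\operatorname{sgn}(a-t)+\frac14\operatorname{sgn}G(t)+\Big(\{\kappa(t)\}-\frac12\Big)-\frac1{2\pi}\arctan\frac{G(t)}\pi. \tag{15}$$

*Then*

$$\rho=\frac1{4\pi^2}\operatorname{sech}^2*\log\Big(1+\frac{\pi^2}{G^2}\Big),\qquad\qquad\rho'=Q*(f+\omega). \tag{16}$$

*Proof.* The harmonic function $-\log|\Theta_0|$ vanishes on the upper edge and at infinity. On the real axis it equals $\frac12\log(1+\pi^2/G^2)$, with finitely many logarithmic singularities. At height $\tau$, it is therefore the convolution of these boundary values with the Poisson kernel

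$$\frac{\sin2\tau}{\pi(\cosh2t-\cos2\tau)}.$$

At $\tau=\pi/2$, the Cauchy–Riemann equations give $\partial_\tau\log|\Theta_0|=2\pi\rho$. Differentiating the kernel proves the first identity.

The bounded harmonic function $\operatorname{Re}\kappa_0$ has the same boundary values $\varphi$ on both edges of $\Omega$. They equal the right side of Eq. (12) plus $\chi_-$. Hence $\kappa_0=P*\varphi$ on $\mathbb R$, where $P(t)=1/(\pi\cosh t)$.

Since $\hat P=\operatorname{sech}(\pi\xi/2)$, we have $P''=Q*P-Q$. Thus $\kappa_0''=Q*(\kappa_0-\varphi)$. Finally, Eqs. (10)–(12) give

$$\kappa_0-\varphi=\{\kappa\}-\frac N2-\frac14-\frac1{2\pi}\arctan\frac G\pi+\omega=f+\omega.\qquad∎$$

Reflecting $\mu$ replaces $G(t)$, $a$ and $\rho(t)$ by $-G(-t)$, $-a$ and $\rho(-t)$. In particular, a symmetric profile has $a=0$ and even $\rho$.

**Corollary 3.1.** *We have $|\rho'|\le\min(C,2\rho)$ and $\rho(\pm L)\le C$. On $[-L,L]$, $\rho\ge c_0$ for an absolute $c_0\in(0,1)$. Moreover,*

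$$\rho(t)-\rho(s)=\frac8{\pi^2}\int_s^tf+O(1), \tag{17}$$

$$\log|\Theta_0(t+i\pi/4)|=-\frac{\pi^2}2\rho(t)+O(1), \tag{18}$$

$$|G(t)|+|G'(t)|\le Ce^{-\pi^2\rho(t)/2}\qquad(|t|\le L). \tag{19}$$

*Proof.* The first identity in Eq. (16) gives $|\rho'|\le2\rho$. Together with $|G|\le1$, it also gives $\rho\ge c_0$.

The functions $e^{\tau\xi}\hat Q(\xi)$, for $|\tau|\le\pi/4$, form a bounded family of Schwartz functions. The second identity therefore gives $|\kappa_0''|\le C$ throughout $|\operatorname{Im}w|\le\pi/4$. Taylor's formula for $\kappa_0(t-i\pi/4)$ then proves Eq. (18).

The positive Lipschitz function $\rho\le\kappa'$ has integral at most one over each of $(-\infty,-L]$ and $[L,\infty)$, so $\rho(\pm L)\le C$. Equation (17) follows because $\int Q=8/\pi^2$, $\int|tQ(t)|\,dt<\infty$, $f+\omega$ is bounded, and $\|\omega\|_1\le C$.

For $|t|\le L$ and real $s$, use $|G|\le|\Theta_0|(|G|+\pi)$, Proposition 1 and Eq. (18) to obtain

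$$|G(s\pm i\pi/4)|\le Ce^{-\pi^2\rho(t)/2+C|s-t|}.$$

Apply the maximum principle to $G(w)e^{-(w-t)^2}$ in $|\operatorname{Im}w|\le\pi/4$, followed by Cauchy's estimate. This proves Eq. (19). ∎

### Number of atoms of a profile

#### Bounds for all profiles

**Proposition 4.** *For $|t|\le L$,*

$$\rho(t)=O(1)+\frac2{\pi^2}\begin{cases}\displaystyle\int_{-L}^t(2+\operatorname{sgn}G),&t\le a,\\[3mm]\displaystyle\int_t^L(2-\operatorname{sgn}G),&t\ge a.\end{cases} \tag{20}$$

*Proof.* By reflection we may assume $t\le a$. In view of Eq. (17), it suffices to show that the last two terms of Eq. (15) have bounded integrals over $[-L,t]$. We first prove that $\rho$ grows linearly.

To the left of $a$ we have $f\ge\{\kappa\}-\frac14$. Put $\varepsilon=c_0/2$. Equation (13) gives $|\chi_+''(s)|\le2\coth|s-a|\,\chi_+'(s)$. Thus $|\kappa''|\le(2+\varepsilon)\kappa'$ on every gap $I=[t_k,t_{k+1}]$ farther than some absolute constant from $a$.

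On such a gap, let $r(x)$ be the value of $\kappa'$ at the point where $\kappa=k+x$. Then

$$|r'|\le2+\varepsilon,\qquad r(0)\ge\tfrac12,\qquad r\ge2\varepsilon.$$

For $0\le v\le\frac14$, it follows that $r(\frac14-v)\ge2v-\varepsilon/4$, and hence

$$r(\tfrac14+3v)\le r(\tfrac14-v)+8v+\varepsilon\le6\,r(\tfrac14-v).$$

Changing variables gives

$$\int_I\Big(\{\kappa\}-\frac14\Big)=\int_0^{1/4}\left(\frac{9v}{r(\frac14+3v)}-\frac v{r(\frac14-v)}\right)dv\ge\frac1{64\max r}\ge c|I|.$$

The last step uses $|I|\le1/\min r$ and $\max r\le\min r+3\le C\min r$.

By Proposition 1, the gaps of this kind contained in $[-L,t]$ cover all of it except a set of bounded length. Equation (17) and $\rho\ge c_0$ now yield

$$\rho(t)\ge c(1+t+L)\qquad\text{for }-L\le t\le\min(a,L).$$

By Eq. (19), the arctangent term therefore has bounded integral. For the remaining term, put $B(x)=\frac12(\{x\}^2-\{x\})$. Then

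$$\int_{-L}^t\Big(\{\kappa\}-\frac12\Big)=\left[\frac{B(\kappa)}{\kappa'}\right]_{-L}^t+\int_{-L}^tB(\kappa)\frac{\kappa''}{\kappa'^2},\qquad\frac{|\kappa''|}{\kappa'^2}\le\frac C{\rho^2}+\frac{|\chi_+''|}{(c_0+\chi_+')^2}.$$

The first bound has bounded integral by the linear growth of $\rho$. The second has integral at most $2/c_0$, because $\chi_+'$ is unimodal. ∎

Write $h(\mu)=-\sum_km_k\log m_k$ and $h_*=\log\frac{12L^2}{\pi^2e}$.

**Corollary 4.1.** *Every profile satisfies*

$$\frac2{\pi^2}d(t)-C\le\rho(t)\le\frac6{\pi^2}d(t)+C\qquad(|t|\le L). \tag{21}$$

*Its number of atoms satisfies Eq. (3), its function $G$ satisfies Eq. (7), and $h(\mu)\le h_*+O(L^{-1}\log L)$.*

*Proof.* Suppose $t\le a$. Equation (20) gives the lower bound and $\rho(t)\le\frac6{\pi^2}(t+L)+C$. With $a'=\min(a,L)$, it also gives

$$\rho(t)\le\rho(a')+C\le\frac6{\pi^2}(L-t)+C.$$

Reflection completes the proof of Eq. (21). Now Eq. (14) gives $n=\int_{-L}^L\rho+O(1)$, which yields Eq. (3), and Eq. (19) yields Eq. (7).

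For the entropy, take $v=\frac6{\pi^2}d+C\ge\max(\rho,1)$ on $[-L,L]$. By Jensen's inequality,

$$h(\mu)\le\int\log v\,d\mu+\log\sum_k\frac1{v(t_k)}.$$

The sum is at most $2L+C$ by Eq. (14). Since $\log v$ has variation $O(\log L)$, Proposition 1(3) shows that the integral is $\log\frac{6L}{\pi^2e}+O(L^{-1}\log L)$. ∎

#### Every intermediate constant occurs

**Proposition 5.** *For every $\alpha\in(0,1)$, there is a symmetric profile $\mu_\alpha$ for which $G$ changes sign from negative to positive at every atom, and*

$$\rho(t)=\frac{6-4\alpha}{\pi^2}\,d(t)+O(1)\qquad(|t|\le L).$$

*It has $(6-4\alpha)L^2/\pi^2+O(L)$ atoms. Moreover, $h(\mu_{1/L})\ge h_*-O(L^{-1}\log L)$.*

*Proof.* For a symmetric probability measure $\mu$ on $[-L,L]$, define

$$W_\mu(t)=\int_0^{|t|}\big(\mathbf 1_{\{G_\mu>0\}}-\alpha\big)\,ds,\qquad|t|\le L.$$

Every $G_\mu$ has finitely many real zeros. By dominated convergence, weak convergence of $\mu$ therefore implies uniform convergence of $W_\mu$.

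Assign to $\mu$ the set of symmetric probability measures supported on the minimizers of $W_\mu$. This correspondence has nonempty convex values and a closed graph, and acts on a compact convex subset of a locally convex space. By the Kakutani–Fan–Glicksberg theorem [12], it has a fixed point $\mu_\alpha$.

The function $W$ is piecewise linear, and its slope has the sign of $G$. Its minimizers are therefore interior points where $G$ changes from negative to positive. Thus $\mu_\alpha$ is a profile.

Since $W$ is $1$-Lipschitz and takes the same value at all atoms, Proposition 1 gives $W(L)-W(t)=O(1)$. For $t\ge0$ this says

$$\int_t^L\operatorname{sgn}G=(2\alpha-1)d(t)+O(1).$$

Equation (20), with $a=0$, gives the density and hence the number of atoms.

For $\alpha=1/L$, Eq. (10) gives

$$1/m_k\ge2L\rho(t_k)\ge2L\max\Big(c_0,\frac6{\pi^2}d(t_k)-C\Big).$$

Averaging the logarithm and using Proposition 1(3) proves the entropy bound. ∎

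#### The profile of least energy

**Proposition 6.** *The unique minimizer of $\mathcal E$ is a symmetric profile with*

$$\rho(t)=\frac4{\pi^2}d(t)-\frac2{\pi^2}\log\big(1+d(t)\big)+O(1)\qquad(|t|\le L).$$

*It has $\frac4{\pi^2}(L^2-L\log L)+O(L)$ atoms.*

*Proof.* Compactness and Eq. (9) give existence, uniqueness and symmetry. By the first variation, the minimizer is supported on the global minima of $V$. It is thus a profile with $a=0$. By Eq. (20), it suffices to prove

$$\int_{-L}^t\operatorname{sgn}G=-\log\big(1+d(t)\big)+O(1),\qquad-L\le t\le0. \tag{22}$$

*Factoring the potential.* Put

$$H=V-\min_{\mathbb R}V,\qquad T(w)=\prod_k\tanh(w-t_k),\qquad\Phi=H/T^2.$$

The function $\Phi$ is analytic in $\Omega$, even, and nonnegative on $\mathbb R$. On the upper edge,

$$\operatorname{Im}H(t+i\pi/2)=\frac\pi2\Big(t-L\sum_km_k\operatorname{sgn}(t-t_k)\Big),$$

which increases on each of the $n+1$ intervals cut out by the atoms.

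Follow this edge from left to right, making small indentations into $\Sigma$ around the points $t_k+i\pi/2$ and around any zero of $H$ on the edge. Near the former, $\operatorname{Re}H\to+\infty$. At the latter, $\operatorname{Im}H'=\pi/2>0$. In both cases, the image of the indentation avoids the negative real axis.

The image of the whole path therefore crosses the negative real axis $n'\le n+1$ times, at most once per interval and always clockwise. Since $H\sim w^2/2$ at both ends, the argument principle gives $2n'$ zeros in $\Omega$. The atoms account for at least $2n$, so $n'\in\{n,n+1\}$.

It follows that $\Phi$ has at most two zeros. By its symmetries and nonnegativity, they lie on the imaginary axis. It also follows that $\arg H=-2\pi A(t)+O(1)$ along the path, and the same formula holds for $\arg T^2$.

Thus $\arg\Phi$, normalized to vanish on the negative real axis, is $O(1)$ on the left halves of the path and its conjugate. It is $O(1)$ on the imaginary axis as well, since $\Phi$ is real there and has at most two zeros. The maximum principle gives $|\arg\Phi|\le C$ in the left half of $\Omega$.

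By interior estimates, $R=\Phi'/\Phi$ and $R'$ are bounded on $\{\operatorname{Re}w\le-1,\ |\operatorname{Im}w|\le\pi/3\}$. Since $R$ is real on the real axis, also $|\operatorname{Im}R|\le C|\operatorname{Im}w|$ there.

*The logarithmic derivative.* Define

$$\Psi=\frac{iG}H=iR+\sum_k\frac{4i}{\sinh2(w-t_k)}.$$

For $0<\tau<\pi/2$,

$$\operatorname{Re}\frac i{\sinh(2x+2i\tau)}=\frac{\cosh2x\,\sin2\tau}{\sinh^22x+\sin^22\tau}\ge\frac{\sin2\tau}{\cosh2x}.$$

Equation (14) and $|\rho'|\le C$ give $\sum_k\operatorname{sech}2(t-t_k)=\frac\pi2\rho(t)+O(1)$. Hence, for $t\le-1$ and $0<\tau\le\pi/3$,

$$\operatorname{Re}\Psi(t+i\tau)\ge(2\pi\rho(t)-C)\sin2\tau,\qquad\Psi(t+i\pi/4)=2\pi\rho(t)+O(1). \tag{23}$$

Take $s=-L+C_1$, with $C_1$ a large absolute constant. It suffices to prove Eq. (22) for $s\le t\le-2$, because the rest of $[-L,0]$ has bounded length. By Eqs. (21) and (23), $|\arg\Psi|<\pi/2$ on the rectangle $[s-1,-1]\times(0,\pi/3]$. The boundary values of $\arg\Psi$ on the real axis are $\frac\pi2\operatorname{sgn}G$.

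*Comparing two horizontal lines.* The Cauchy–Riemann equations give

$$\int_s^t\Big(\arg\Psi(x+i\pi/4)-\frac\pi2\operatorname{sgn}G(x)\Big)dx=\int_0^{\pi/4}\log\left|\frac{\Psi(t+i\tau)}{\Psi(s+i\tau)}\right|d\tau.$$

The bound on $\arg\Psi$ implies $|\Psi'/\Psi|\le C/\tau$ on the vertical sides. The integrand on the right therefore differs from its value at $\tau=\pi/4$ by at most $C\log(\pi/(4\tau))$, which is integrable. By Eq. (23), the right side equals $\frac\pi4\log\rho(t)+O(1)$.

On the upper side, $\operatorname{Im}\Psi=\partial_x\log|H|$. Equation (23) gives

$$\arg\Psi=\frac{\partial_x\log|H|}{2\pi\rho}+O(\rho^{-2}).$$

There $|\Theta|$ is small and $|b|\ge\tanh1$, so $|G|=\pi|\Theta|/|1-\Theta|$ is comparable to $|\Theta_0|$. By Eq. (18),

$$\log|H|=\log|G|-\log|\Psi|=-\frac{\pi^2}2\rho+O(\log\rho).$$

Substitute this and integrate the error term by parts. Since $|\rho'|\le C$ and $\rho$ is comparable to $1+d$, we obtain

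$$\int_s^t\arg\Psi(x+i\pi/4)\,dx=-\frac\pi4\log\rho(t)+O(1).$$

The two evaluations give $\int_s^t\operatorname{sgn}G=-\log\rho(t)+O(1)$, which proves Eq. (22). ∎

### Layers of finite width

In this subsection $L$ is fixed.

**Proposition 7.** *Suppose that the empirical measures $\mu_D$ of stable resting states converge weakly to $\mu$ along a sequence $D\to\infty$. Then $\mu$ is a profile. If it has $n$ atoms, the states eventually have between $n$ and $n+7$ levels. Moreover, $\limsup h(\mu_D)\le h(\mu)+C/L$.*

*Proof.* The functions $G_D=G_{\mu_D}$ converge to $G$ locally uniformly in $\Omega$. At each level, $G_D=0$, and the diagonal of Eq. (8) gives $G_D'\ge-L/D$. Every limit of levels is therefore a rising zero of $G$. In particular, $\mu$ is a profile.

Take small disjoint discs around the real zeros of $G$. For large $D$, they contain all real zeros of $G_D$, and each contains as many complex zeros of $G_D$ as of $G$. By Proposition 2, levels occur only in the discs of atoms and in the disc of $a$, if there is one. The latter contains at most five levels.

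The parity argument in Proposition 2 shows that $j$ rising zeros force at least $2j-1$ real zeros, counted with multiplicity. Thus $G_D$ has at most $n+1$ rising zeros. Each atom's disc contains a level $x'$ shared by $D'\to\infty$ neurons, and this level is rising. With at most one exceptional disc, it is the only rising zero there. An exceptional disc not centered at $a$ contains at most three levels.

Consider any remaining disc of an atom other than $a$, and suppose it contains another level $x$. Then $G_D'(x)<0$. The disc contains two or three zeros, all real. If there is a third, $x''$, then either $x''=x'$ or $x'$ lies between $x$ and $x''$, because two zeros with negative derivative have a rising zero between them.

On the disc, $G_D$ is the product of these linear factors and a function bounded away from zero and infinity. Writing $\delta=|x-x'|$, we obtain

$$-G_D'(x)\ge c_\mu\max\big(\delta^2,\,G_D'(x')\big),$$

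where $c_\mu>0$ is independent of $D$.

Test the Hessian on the vector equal to $1$ at one neuron of level $x$, to $-1/D'$ at each neuron of level $x'$, and to zero elsewhere. The result is

$$G_D'(x)+\frac{G_D'(x')}{D'}+\frac{2L}D\tanh^2\delta,$$

which is negative for large $D$. This contradicts stability and proves the bound on the number of levels.

Finally, at most two atoms split, each has mass at most $1/L$, and each splits into at most five levels. The boundedly many levels away from atoms have mass tending to zero. The entropy bound follows. ∎

**Proposition 8.** *Let $\mu$ be a profile from Proposition 5. Choose disjoint closed intervals $I_k\subset(-L,L)$, each containing $t_k$ in its interior and no other zero of $G$. Choose integers $D_k$ with sum $D$ and $|D_k-m_kD|\le1$.*

*There is $\varepsilon>0$ with the following property. For all large $D$, all inputs with $p|y_i-y|\le\varepsilon$, and every assignment of $D_k$ neurons to $I_k$, some stable state has each $u_i$ in its assigned interval. At rest, the empirical measures of these states converge to $\mu$.*

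*Proof.* Minimize the energy over the box specified by the assignment. Consider any sequence with $D\to\infty$ and $\varepsilon\to0$, and any limit $\nu$ of the empirical measures of the minimizers.

Comparison with the configuration that places each neuron at its atom gives $\mathcal E(\nu)\le\mathcal E(\mu)$. Also $\nu(I_k)=m_k$, and $t_k$ minimizes $V_\mu$ on $I_k$. Both terms on the right of Eq. (9) are therefore nonnegative, which forces $\nu=\mu$.

Hence $G_D\to G$ uniformly. The partial derivative $G_D(u_i)-p(y_i-y)$ is eventually negative if $u_i$ is at the left endpoint of its interval, and positive if it is at the right endpoint. The minimizer is therefore interior to the box, and is a stable state. Since the sequence was arbitrary, one $\varepsilon>0$ works for all large $D$. ∎

**Corollary 8.1.** *Equations (3)–(5), Eq. (7), and the statements following Eq. (7) hold for $D\ge D_0(L)$.*

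*Proof.* Every sequence of empirical measures has a convergent subsequence. Proposition 7 and Corollary 4.1 therefore give Eqs. (3) and (7), uniformly over stable states, after increasing $C$.

Equation (4) follows from Propositions 5, 7 and 8. A finite $1/L$-net of values of $\alpha$ suffices, so $D_0$ does not depend on $\gamma$.

The functional $\mathcal E$ is continuous, and every probability measure is a limit of empirical measures. The empirical measures of global minimizers thus converge to the minimizer of $\mathcal E$. Propositions 6 and 7 give Eq. (5).

By Proposition 1(3), for large $D$ the distribution function of the $u_i$ is within $2/L$ of the uniform one. Each level $t$ shared by $D'$ neurons contributes $D'-1$ eigenvalues $G'(t)\le Ce^{-d(t)}$, and $\ell/D\le1/L$ for large $D$. This gives the stated fraction of small eigenvalues. A shared level in $[-2,2]$ gives an eigenvalue at most $Ce^{-L}$. ∎

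### Number of stable states

We use two published results.

- Ax's theorem [13]: if analytic germs $g_1,\dots,g_r$ of one variable, with $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- The real exponential field is o-minimal [14]. In particular, the finite members of any family of sets definable in it have uniformly bounded size [15].

**Proposition 9.** *The number $M$ is finite, and it satisfies Eq. (6) for $D\ge D_0(L)$.*

*Proof.* The positions of $\ell$ levels with prescribed masses solve

$$t_k=L\sum_{j=1}^\ell m_j\tanh(t_k-t_j),\qquad k=1,\dots,\ell. \tag{24}$$

The solutions form a compact real analytic set. If it were infinite, it would contain a nonconstant analytic arc.

Along this arc, choose from the functions $2t_k$ a maximal family $g_1,\dots,g_r$ that is linearly independent over $\mathbb Q$ modulo constants. Every $e^{2t_k}$ is algebraic over $\mathbb C(e^{g_1},\dots,e^{g_r})$. By Eq. (24), so is every $t_k$. The transcendence degree in Ax's theorem is then at most $r$, a contradiction.

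Thus Eq. (24) has finitely many solutions, and $M$ is finite. By o-minimality, the number of solutions is bounded in terms of $\ell$ alone.

For large $D$, Eq. (3) gives $\ell\le CL^2$. Up to permutation of the neurons, there are therefore at most $C(L)(D+1)^{CL^2}$ stable resting states. A state with empirical measure $\mu_D$ has at most $e^{Dh(\mu_D)}$ distinct permutations. Proposition 7 and Corollary 4.1 give

$$\limsup_{D\to\infty}\frac1D\log M\le h_*+O(L^{-1}\log L).$$

Conversely, apply Proposition 8 to $\mu_{1/L}$. Different assignments give different stable states, so $M\ge D!/\prod_kD_k!$. Stirling's formula and Proposition 5 give

$$\liminf_{D\to\infty}\frac1D\log M\ge h_*-O(L^{-1}\log L).$$

Increasing $D_0(L)$ proves Eq. (6). ∎

## References

1. Hopfield, J. J. Neurons with graded response have collective computational properties like those of two-state neurons. *Proc. Natl Acad. Sci. USA* **81**, 3088–3092 (1984).
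2. Khona, M. & Fiete, I. R. Attractor and integrator networks in the brain. *Nat. Rev. Neurosci.* **23**, 744–766 (2022).
3. Seung, H. S. How the brain keeps the eyes still. *Proc. Natl Acad. Sci. USA* **93**, 13339–13344 (1996).
4. Koulakov, A. A., Raghavachari, S., Kepecs, A. & Lisman, J. E. Model for a robust neural integrator. *Nat. Neurosci.* **5**, 775–782 (2002).
5. Mohedano, R. et al. Updating the standard neuron model in artificial neural networks. arXiv:2605.30370 (2026).
6. Fellner, K. & Raoul, G. Stable stationary states of non-local interaction equations. *Math. Models Methods Appl. Sci.* **20**, 2267–2291 (2010).
7. Carrillo, J. A., Figalli, A. & Patacchini, F. S. Geometry of minimizers for the interaction energy with mildly repulsive potentials. arXiv:1607.08660 (2016).
8. Abbott, M. C. & Machta, B. B. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176**, 214–227 (2019).
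9. Fan, L., Zou, J., Gao, J. & Wang, J. Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808 (2026).
10. Li, L. Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235 (2026).
11. de Branges, L. *Hilbert Spaces of Entire Functions* (Prentice-Hall, 1968).
12. Glicksberg, I. L. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3**, 170–174 (1952).
13. Ax, J. On Schanuel's conjectures. *Ann. of Math.* **93**, 252–268 (1971).
14. Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051–1094 (1996).
15. van den Dries, L. *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).
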